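# Exact Consistency Conditions for Regression-Informed Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Paschalidis prescribe actions using a *K-Nearest Neighbors (K-NN)* model that weights each feature by its coefficient in a *Distributionally Robust Linear Regression (DRLR)*. This paper asks whether the neighbors can recover a feature that the linear fit misses. Such a feature keeps a small weight, coming from estimation noise and from the Wasserstein penalty. We give a necessary and sufficient condition for this weight to be enough. With $N$ samples and $p$ features, the method is consistent throughout our model class if and only if $K\to\infty$ and $K=o(N^{(3-p)/2})$. This is possible for $p\le2$ and impossible for $p\ge3$. With three features, the resulting policy can converge to the worse action for almost every individual in a randomized trial. Under an explicit coupling condition, a Wasserstein ball that covers the true distribution restores consistency, while a radius of order $N^{-1/2}$ need not. Flooring the weights removes the coupling condition, and we determine the price of any such repair up to constants.

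## 1 Introduction

Consider choosing one of $M$ actions for an individual with features $x\in\mathbb R^p$, with the aim of making an outcome $y$ small. The method of Chen and Paschalidis [1] fits a DRLR coefficient $\hat\beta$ [2] within each action group. It finds neighbors under the squared distance $\sum_j\hat\beta_j^2(x_j-\tilde x_j)^2$ and passes their average outcome to a softmax policy. *Ordinary Least Squares (OLS)* weights were used in the same way in [3], and outcome-weighted matching appears in [4].

The neighbors are meant to capture what the linear model misses, yet the linear model decides which features they use. A feature with a U-shaped effect can have population coefficient zero, a familiar blind spot of first-moment methods [5]. We call a feature with zero limiting coefficient *hidden*. One might expect K-NN to lose it. However, its fitted weight and the size of the neighborhood both tend to zero, and the outcome depends on which does so faster.

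Classical consistency theorems for K-NN with a random metric keep the distortion of the metric bounded [6; 7, Ch. 26; 8]. The prediction bound of [1] assumes that all coefficients are bounded away from zero. Gradient weighting [9] estimates relevance nonparametrically and so does not face this question. The closest recent result is that of Yi et al. [10]. They allow coefficient-based weights to vanish and prove that neighbors localize in the coordinates whose limiting weight is positive. This leaves open what happens in the other coordinates.

Our analysis goes beyond these works in four respects: (i) the distortion may diverge, at a different rate for each feature; (ii) the same labels may be used to learn the metric and to predict; (iii) the condition is necessary as well as sufficient for each individual distribution, with an arbitrary law for the features that are not hidden; and (iv) we prove a matching lower bound for a whole class of regression-informed metrics.

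Sec. 2 states the results on prediction and Sec. 3 those on prescription. Sec. 4 works out an example, and Sec. 5 concludes. All proofs are in the supplementary.

## 2 Consistency of DRLR Informed K-Nearest Neighbors

Fix an action and a dimension $p$. We observe $N$ i.i.d. copies $(x_i,y_i)$ of $(x,y)\sim\mathbb P$, where $x$ has law $\mu$ and
$$y=f(x)+\epsilon .$$
The DRLR estimate $\hat\beta$, for Wasserstein radius $r_N\ge0$, is a measurably chosen minimizer of
$$\frac1N\sum_{i=1}^N|y_i-x_i'\beta|+r_N\sqrt{1+\|\beta\|_2^2}.\tag{1}$$
For $w\in[0,\infty)^p$ let $\|x\|_w^2=\sum_jw_j^2x_j^2$. The prediction $\hat y(x)$ averages the responses of the $K$ training points $x_{(1)},\dots,x_{(K)}$ closest to $x$ under $w_j=|\hat\beta_j|$. Ties are broken uniformly at random. The method is *consistent* if $\mathbb E(\hat y(x)-f(x))^2\to0$ for an independent $x\sim\mu$.

We write $A\ll B$ for $A=o(B)$, and $A\asymp B$ if $A/B$ stays between positive constants. The population objective is
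$$J_r(\beta)=\mathbb E|y-x'\beta|+r\sqrt{1+\|\beta\|_2^2}.$$

**Assumption A** *$x\in[-1,1]^p$, and $f$ is continuous on this cube.*

**Assumption B** *$\epsilon$ is independent of $x$, centered and sub-Gaussian, with variance $\eta^2$ and a bounded continuous density $\phi$.*

**Assumption C** *$K=K_N$ and $r_N$ are deterministic, $K/N\to0$, and $r_N\to r<\infty$.*

**Assumption D** *At a minimizer $\bar\beta$ of $J_r$, the matrix $H=2\mathbb E[\phi(x'\bar\beta-f(x))xx']$ is positive definite.*

Assumption D holds whenever $\phi>0$ and $\mathbb E[xx']$ is nonsingular. Feature $j$ is *visible* if $\bar\beta_j\ne0$ and *hidden* otherwise. Write $x=(u,v)$ for the visible and hidden parts. The next assumption is used only for necessity.

**Assumption E** *Given $u$, the vector $v$ has a density on its cube that lies between two positive constants not depending on $u$.*

Let $\beta_N$ minimize $J_{r_N}$, and define
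$$a_j=|\beta_{Nj}|+N^{-1/2},\qquad n_j(x)=N\mu\{\tilde x:\ a_i|\tilde x_i-x_i|\le a_j\text{ for all }i\}.\tag{2}$$
Here $a_j$ is the typical size of the weight on feature $j$. The quantity $n_j(x)$ is the expected number of training points close enough to $x$ for feature $j$ to matter in ranking them. For hidden $j$, let $\omega_j(u)$ be the largest change in $f(u,\cdot)$ obtainable by altering coordinate $j$ alone.

**Theorem 2.1** *Under Assumptions A–D, the method is consistent if*
$$K\to\infty\quad\text{and}\quad\sum_{j\text{ hidden}}\mathbb E\Big[\omega_j(u)\min\Big\{1,\frac K{n_j(x)}\Big\}\Big]\to0.\tag{3}$$
*Under Assumptions A–E, condition (3) is also necessary. Both statements hold for OLS weights, with $\beta_N=\bar\beta$ the population least squares coefficient.*

**Corollary 2.2** *Fix $p$ and sequences satisfying Assumption C. The method is consistent for every distribution satisfying A, B and D if and only if*
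$$1\ll K\ll N^{(3-p)/2}.$$

**Remark 2.1** For $p=2$, estimation noise alone gives every feature enough weight, provided $K\ll\sqrt N$. For $p\ge3$, no admissible tuning works for all distributions. The counterexample has independent uniform features and a quadratic $f$, and its noise can be taken bounded.

It is suggested in [1] that robustness helps with nonlinear effects that the linear coefficients miss. We can say when this is so. For $r=0$, call the model *coupled* if $(H^{-1}\bar\beta)_j\ne0$ for every hidden $j$. In a coupled model, shrinking the visible coefficients moves the hidden ones away from zero at first order in $r_N$.

**Corollary 2.3** *Assume A–D with $r=0$. Suppose that $\mu$ has a density between two positive constants on the cube, that $s$ features are visible, and that $f$ depends on a hidden feature.*

1. *With $r_N=O(N^{-1/2})$, or with OLS weights, consistency holds if and only if $1\ll K\ll N^{1-s/2}$.*
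2. *In a coupled model, DRLR weights give consistency if and only if $1\ll K\ll N(r_N+N^{-1/2})^s$.*

**Remark 2.2** In part 1, each feature that the regression detects costs the undetected features a factor $\sqrt N$ of the sample. Two detected features use up all of it.

Let $\hat{\mathbb P}_N$ be the empirical distribution and $W_1$ the order-1 Wasserstein distance. The *floored* weights are
$$w_j=\sqrt{\hat\beta_j^2+\tau^2}.\tag{4}$$

**Theorem 2.4** *Assume A–D with $r=0$. Suppose that $W_1(\hat{\mathbb P}_N,\mathbb P)=O_P(r_N)$ and $1\ll K\ll1/r_N$. Then the weights (4) with $\tau=r_N$ give consistency. In a coupled model, so do the original weights $|\hat\beta_j|$.*

**Remark 2.3** The hypothesis on $W_1$ holds if the ambiguity set contains $\mathbb P$ with probability tending to one, as in [11]. For $p\ge2$ it holds with $r_N=N^{-1/(p+1)}$ [12]. Such radii are conservative for the linear problem, where order $N^{-1/2}$ is preferred [13]. Sec. 4 shows that the K-NN stage can fail at the smaller radius and succeed at the larger one.

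A floor also gives weight to irrelevant features. We next ask whether a better use of the linear fit could avoid this cost. Call a data-dependent choice of $(w,K)$ *symmetric* if it is unchanged when any observation $(x_i,y_i)$ is replaced by $(-x_i,-y_i)$. Every function of DRLR, OLS, LASSO or Huber coefficients is symmetric, when these are fitted without an intercept as in (1).

Fix $1\le s<p$. Let $\mathcal P$ consist of the laws for which:

- $x$ is uniform on $[-1,1]^p$ and $|y|\le p+1$;
- $f=\mathbb E[y|x]$ is 1-Lipschitz in each coordinate;
- $\mathbb E[x_jy]\ge1/12$ for $j\le s$, and $\mathbb E[x_jy]=0$ for $j>s$.

In this class the noise may depend on $x$. Let $\mathcal P_0\subset\mathcal P$ contain the laws for which $f$ depends only on $x_1,\dots,x_s$. Write $\mathcal E(\cdot)$ for the supremum of $\mathbb E|\hat y(x)-f(x)|$ over a class.

**Theorem 2.5** *There are $c,C>0$, depending only on $p$, such that the following holds whenever $N\ge C$, $0<\delta\le\rho\le1$ and*
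$$\delta^{s+2}\rho^{p-s}=1/N.$$

1. *Every symmetric rule has $\mathcal E(\mathcal P_0)\ge c\delta$ or $\mathcal E(\mathcal P)\ge c\rho$.*
2. *The weights (4), with OLS coefficients, $\tau=\delta/\rho$ and $K=\lceil\delta^{-2}\rceil$, give $\mathcal E(\mathcal P_0)\le C\delta$ and $\mathcal E(\mathcal P)\le C\rho$.*

**Remark 2.4** Taking $\rho$ constant shows that a symmetric rule with the $s$-dimensional rate $N^{-1/(s+2)}$ on $\mathcal P_0$ cannot be uniformly consistent on $\mathcal P$. Floors attain the whole trade-off. Rules that validate the K-NN error itself, or that estimate gradients [9], are generally not symmetric and are outside the theorem.

## 3 Consequences for the Prescriptive Policy

The policy of [1] chooses action $m$ with probability proportional to $e^{-\xi\hat y_m(x)}$, where $\xi>0$. The case $\xi=\infty$ is the deterministic policy. Each group learns its own metric, so a feature can be hidden for one action and visible for another.

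Consider a randomized trial with two groups of size $N$ and $x$ uniform on $[-1,1]^3$. Let the noise satisfy Assumption B with $\phi>0$ on $[-1,1]$. For $b>0$, set
$$f_m(x)=b(x_1+x_2)+h_m(x_3),\qquad h_1(t)=t^2-\tfrac13,\qquad h_2(t)=\tfrac12h_1(t)+\tfrac14t\,|h_1(t)|.$$

**Theorem 3.1** *Let Assumption C hold and let $K\to\infty$.*

1. *For every $b>0$, the probability that the policy assigns to the worse action at an independent $x$ converges in probability to*
$$\frac1{1+e^{-\xi|h_2(x_3)|}}.$$
*For almost every $x$, this exceeds $1/2$, and it equals $1$ when $\xi=\infty$.*
2. *For every $\delta>0$ there are $b>0$ and $N_0$ such that, at $N=N_0$, the deterministic policy chooses the better action with probability at least $1-\delta$.*

Thus, on one fixed distribution, the policy can be right for 99% of individuals at a finite sample size and wrong for almost all of them in the limit. No value of $\xi>0$ does as well in the limit as a fair coin. The activation threshold of [1] only selects the individuals to whom this policy is applied. Theorem 2.4 gives a remedy, through the following corollary.

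**Corollary 3.2** *Suppose that each group satisfies Assumption A and has a consistent predictor. Suppose also that the target law of $x$ is absolutely continuous with respect to each group's feature law. Then the expected outcome of the policy is at most $\mathbb E\min_mf_m(x)+(\log M)/\xi+o(1)$.*

## 4 An Example with Correlated Features

Let $x$ have density $(1+x_1x_3/2)/8$ on $[-1,1]^3$. Let $f(x)=x_1+x_2+h_1(x_3)$, with noise as in Sec. 3.

The law of $x$ is invariant under $x\mapsto-x$, and $h_1$ is even. Hence $\bar\beta=(1,1,0)'$ solves the population first-order conditions for both absolute and squared loss. The matrix $H=2\mathbb E[\phi(-h_1(x_3))xx']$ is positive definite, with $H_{12}=H_{23}=0$ and $H_{13}>0$. Therefore
$$(H^{-1}\bar\beta)_3=-\frac{H_{13}}{H_{11}H_{33}-H_{13}^2}\ne0,$$
and the model is coupled. Corollary 2.3 gives Table 1, which separates DRLR from OLS on data containing no outliers.

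*Table 1: The choices of $K=o(N)$ that give consistency.*

| Weights | Consistent exactly when |
|---|---|
| OLS | never |
| DRLR, $r_N=O(N^{-1/2})$ | never |
| DRLR, $r_N=N^{-\gamma}$, $0<\gamma<1/2$ | $1\ll K\ll N^{1-2\gamma}$ |

## 5 Conclusions

Regression-informed K-NN recovers a hidden feature when many more than $K$ samples are close enough for that feature's small weight to rank them. This criterion yields the threshold at two features, the role of the Wasserstein radius, and the reversal of prescriptions. Our results concern bounded features in fixed dimension. We have not proved that (3) is necessary without Assumption E.

## References

[1] R. Chen and I. Ch. Paschalidis. Selecting optimal decisions via distributionally robust nearest-neighbor regression. *NeurIPS*, 2019.

[2] R. Chen and I. Ch. Paschalidis. A robust learning approach for regression models based on distributionally robust optimization. *JMLR*, 19, 2018.

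[3] D. Bertsimas, N. Kallus, A. Weinstein, and Y. Zhuo. Personalized diabetes management using electronic medical records. *Diabetes Care*, 40, 2017.

[4] Z. Zhao. Using matching to estimate treatment effects: data requirements, matching metrics, and Monte Carlo evidence. *Rev. Econ. Stat.*, 86, 2004.

[5] R. D. Cook and S. Weisberg. Comment on "Sliced inverse regression for dimension reduction." *JASA*, 86, 1991.

[6] C. J. Stone. Consistent nonparametric regression. *Ann. Statist.*, 5, 1977.

[7] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[8] S. Hatko. k-nearest neighbour classification of datasets with a family of distances. arXiv:1512.00001, 2015.

[9] S. Kpotufe, A. Boularias, T. Schultz, and K. Kim. Gradients weights improve regression and classification. *JMLR*, 17, 2016.

[10] H. Yi, T. J. Hohman, A. L. Jefferson, Q. Chen, and P. Zhang. Adaptive K-nearest-neighbor multiple imputation with Bayesian relevance learning. arXiv:2612.12588, 2026.

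[11] P. Mohajerin Esfahani and D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. *Math. Program.*, 171, 2018.

[12] N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Relat. Fields*, 162, 2015.

[13] R. Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: breaking the curse of dimensionality. *Oper. Res.*, 71, 2023.

[14] N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993; arXiv:1107.3806.

# Supplementary

Constants $c,C>0$ do not depend on $N$ and may change from line to line.

## A Key Concepts

### A.1 Cones

Following Stone [6], partition a Euclidean space with a point $o$ removed into cones with apex $o$. Choose them so that unit directions in one cone differ by at most $1/2$. The number of cones depends only on the dimension. If $z,\tilde z$ share a cone and $\|\tilde z-o\|\le\|z-o\|$, the triangle inequality gives
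$$\|z-\tilde z\|\le\|z-o\|-\tfrac12\|\tilde z-o\|.\tag{5}$$
We apply this to $\|\cdot\|_w$ by rescaling coordinates.

### A.2 Minimizers of Convex Processes

We use the following result of [14]. Let $A_N$ be random convex functions with $A_N(t)=\frac12t'Vt+U_N't+o_P(1)$ for each $t$, where $V\succ0$ and $U_N=O_P(1)$. Then their minimizers equal $-V^{-1}U_N+o_P(1)$.

## B Omitted Theorems and Proofs

### B.1 Reusing the Training Labels

Fix a bounded measurable $g$ and $e\in\{1,2\}$. For deterministic $(w,K)$, let $\ell(w,K)=\mathbb E|\hat y_{w,K}(x)-g(x)|^e$.

**Lemma B.1** *If $y$ is sub-Gaussian, then for any $(\hat w,\hat K)$ computed from the sample and any $N\ge2$,*
$$\Big|\mathbb E|\hat y_{\hat w,\hat K}(x)-g(x)|^e-\mathbb E\,\ell(\hat w,\hat K)\Big|\le C\frac{\log^3N}{\sqrt N}.$$
*The constant depends only on $p$, $\|g\|_\infty$ and the sub-Gaussian norm of $y$.*

*Proof.* We combine Stone's cones with ghost-sample symmetrization [7]. Let $D$ be the sample and $\tilde D$ an independent copy, and draw $N$ independent queries from $\mu$. Give every point an independent uniform mark. A query breaks distance ties by closeness of marks, which realizes uniform tie-breaking.

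Let $L(w,K;D)$ be the average loss over the queries. The left side is at most
$$\mathbb E\max_{w,K}|L(w,K;D)-L(w,K;\tilde D)|.$$
All distance comparisons are signs of $O(N^3)$ linear forms in $(w_j^2)_j$. Given the points, there are therefore only $N^{O(p)}$ distinct cases of $(w,K)$.

*Truncation.* Put $k=\lceil C_0K\log N\rceil$. Call a training point *near* a query if fewer than $k$ other queries precede it in that query's ordering. Define $L^*$ like $L$, but let neighbors that are not near contribute zero to the prediction.

If $k\ge N$, every point is near. Otherwise, fix a query and condition on the unordered set of the other $2N-1$ marked feature vectors in $D$ and among the queries. The training points form a uniformly random $N$-subset of this set. Truncation affects the query only if its first $K+k-1$ points include fewer than $K$ training points. For a fixed ordering and $k\ge3K$, Hoeffding's inequality for sampling without replacement bounds this probability by $e^{-k/8}$.

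For large $C_0$, a union bound shows that $L^*=L$ for all $(w,K)$ with probability at least $1-CN^{-2}$. The same holds for $\tilde D$. Let $Y$ be one plus the largest absolute response in both samples, so that $\mathbb EY^4\le C\log^2N$. By Cauchy–Schwarz, replacing $L$ by $L^*$ costs $O(\log N/N)$.

*Bounded differences.* Any point $o$ is near at most $Ck$ queries. Indeed, sort the queries in each cone at $o$ by their distance to $o$. By (5), only the first $k$ can have $o$ near them. Queries at distance zero from $o$ are treated in the same way, in two classes according to the sign of the mark difference.

The near points form an initial segment of each query's ordering. Replacing one training point thus alters at most $Ck$ truncated predictions, each by at most $2Y/K$. It alters $L^*$ by at most $CY^2\log N/N$.

*Symmetrization.* Swap the $i$-th points of $D$ and $\tilde D$ independently with probability $1/2$ for each $i$. This preserves the joint law. Given all the points, $L^*(w,K;D)-L^*(w,K;\tilde D)$ has mean zero over the swaps. By the bounded differences inequality it is sub-Gaussian with parameter $CY^2\log N/\sqrt N$. Maximizing over $N^{O(p)}$ cases costs a factor $C\sqrt{\log N}$, and $\mathbb EY^2\le C\log N$. $\square$

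### B.2 The Size of the Fitted Weights

**Lemma B.2** *Under A–D, $\beta_N$ is unique for large $N$ and tends to $\bar\beta$. Moreover,*
$$\lim_{T\to\infty}\liminf_{N\to\infty}\mathbb P\big(1/T\le|\hat\beta_j|/a_j\le T\text{ for all }j\big)=1,\tag{6}$$
*and (6) also holds for OLS. For DRLR with $r=0$,*
$$\beta_N=\bar\beta-r_N\frac{H^{-1}\bar\beta}{\sqrt{1+\|\bar\beta\|_2^2}}+o(r_N).\tag{7}$$

*Proof.* The function $J_r$ is convex and twice continuously differentiable, and $V=\nabla^2J_r(\bar\beta)\succeq H\succ0$. Since $J_{r_N}\to J_r$ locally uniformly together with its second derivatives, the first claim follows. Expanding $\nabla J_{r_N}(\beta_N)=0$ around $\bar\beta$ gives (7).

Let $A_N(t)$ be $N$ times the increment of (1) from $\beta_N$ to $\beta_N+t/\sqrt N$. Then $\mathbb EA_N(t)\to\frac12t'Vt$. Put
$$\zeta_i=x_i\operatorname{sign}(y_i-x_i'\beta_N),\qquad U_N=-N^{-1/2}\sum_i(\zeta_i-\mathbb E\zeta_i).$$
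The remainder $A_N(t)-\mathbb EA_N(t)-U_N't$ is obtained by centering a sum of i.i.d. terms bounded in absolute value by
$$2N^{-1/2}|x_i't|\,\mathbf 1\{|y_i-x_i'\beta_N|\le N^{-1/2}|x_i't|\}.$$
Since $\phi$ is bounded, its variance is $O(N^{-1/2})$.

By Lindeberg's theorem, $U_N$ has a centered Gaussian limit whose covariance is at least $\mathbb E[xx'\operatorname{Var}(\operatorname{sign}(y-x'\bar\beta)\mid x)]$. The conditional variance is positive wherever $\phi(x'\bar\beta-f(x))>0$, so this matrix is positive definite by D. By A.2, $Z_N=\sqrt N(\hat\beta-\beta_N)$ has a nondegenerate Gaussian limit. For OLS this is the usual sandwich limit, whose covariance is at least $\eta^2(\mathbb E[xx'])^{-1}$.

With $\theta=\sqrt N\beta_{Nj}$, we have $|\hat\beta_j|/a_j=|\theta+Z_{Nj}|/(|\theta|+1)\le1+|Z_{Nj}|$. For large $|\theta|$, tightness of $Z_{Nj}$ bounds this ratio below. For bounded $|\theta|$, a small ratio confines $Z_{Nj}$ to a short interval. Such intervals have uniformly small limiting probability, which proves (6). $\square$

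Write $w\asymp a$ for a deterministic sequence with $w_j\asymp a_j$ for all $j$.

**Lemma B.3** *Assume A–D and take $e=2$. If $\ell(w,K)\to0$ for every $w\asymp a$, then $\mathbb E(\hat y(x)-g(x))^2\to0$. Conversely, this convergence implies $\ell(w,K)\to0$ for some $w\asymp a$.*

*Proof.* By Lemma B.1, the convergence is equivalent to $\mathbb E\ell(\hat w,K)\to0$, where $\hat w_j=|\hat\beta_j|$. The function $\ell$ is uniformly bounded. Let $\mathcal W_T$ be the set of weights described in (6). The first hypothesis gives $\sup_{\mathcal W_T}\ell\to0$ for each $T$, which suffices. For the converse, choose $T$ so that $\mathbb P(\hat w\in\mathcal W_T)\ge1/2$ eventually. Then $\inf_{\mathcal W_T}\ell\le2\mathbb E\ell(\hat w,K)$. $\square$

**Lemma B.4** *Assume A–C. Let $x$ be uniform on the cube, $f(x)=\sum_jg_j(x_j)$, and $\phi(-f(0))>0$. Then D holds. If $g_j$ is even, then $\beta_{Nj}=0$ for large $N$. If $g_j(t)>g_j(-t)$ for almost every $t\in(0,1)$, then $j$ is visible.*

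*Proof.* The factor $\phi(x'\bar\beta-f(x))$ is positive near $x=0$, which gives D. The even case follows from reflecting $x_j$ and using uniqueness.

In the last case, suppose that $\bar\beta_j=0$. Let
$$S(t)=\mathbb E\operatorname{sign}\Big(t+\epsilon+\sum_{i\ne j}(g_i(x_i)-\bar\beta_ix_i)\Big).$$
This function is nondecreasing. It is strictly increasing near $g_j(0)$, because $\phi(-f(0))>0$. Hence
$$\partial_jJ_r(\bar\beta)=-\tfrac12\int_0^1t\,[S(g_j(t))-S(g_j(-t))]\,dt<0,$$
which contradicts optimality. $\square$

### B.3 Bounding the Neighborhoods

**Lemma B.5** *Let $B=\prod_i[-b_i,b_i]$ with all $b_i>0$, and let $\lambda$ be a positive integer. For $x\sim\mu$,*
$$\mathbb E\frac{\mu(x+\lambda B)}{\mu(x+B)}\le(2\lambda+1)^p,\qquad \mathbb P(\mu(x+B)\le t)\le t\prod_i(2+2/b_i).$$

*Proof.* Use a grid with side lengths $b_i$. The cell containing $x$ lies in $x+B$, and $x+\lambda B$ lies in the $(2\lambda+1)^p$ surrounding cells. Summing over cells gives the first bound. If $\mu(x+B)\le t$, the cell of $x$ has mass at most $t$. Counting the cells that meet the cube gives the second bound. $\square$

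**Lemma B.6** *Let $w\asymp a$ and $K\to\infty$. Suppose that sets $E_N$ satisfy $\mu(E_N\cap\{n_j\le TK\})\to0$ for every $T$. Then*
$$\mathbf 1_{E_N}(x)\max_{i\le K}|x_{(i)j}-x_j|\to0\quad\text{in probability}.$$
*For visible $j$, one may take $E_N$ to be the whole cube.*

*Proof.* Let $B_j$ have half-widths $a_j/a_i$, so that $n_j(x)=N\mu(x+B_j)$. Fix an integer $\lambda$. By the first bound of Lemma B.5, $N\mu(x+B_j/\lambda)\ge2K$ on $E_N$, outside a set of vanishing mass. At such an $x$, Chebyshev's inequality places $K$ training points in this box with probability at least $1-2/K$. All neighbors are then within weighted distance $Ca_j/\lambda$, so $|x_{(i)j}-x_j|\le C/\lambda$. Let $\lambda\to\infty$.

For visible $j$, the second bound of Lemma B.5 gives $\mu\{n_j\le TK\}\le CTK/N\to0$. $\square$

**Lemma B.7** *Let $G$ be a closed $\|\cdot\|_w$-ball around $x$ with $\mu(G)=K/(2N)$. For deterministic $(w,K)$ and any $F\ge0$,*
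$$\mathbb E\Big[\frac1K\sum_{i\le K}F(x_{(i)})\,\Big|\,x\Big]\ge\frac1{4\mu(G)}\int_GF\,d\mu.$$

*Proof.* A training point in $G$ is a neighbor if fewer than $K$ other training points lie in $G$. By Markov's inequality this has probability at least $1/2$. Sum over the $N$ points. $\square$

For an irregular law, many points may lie at almost the same distance from a query, and a tiny weight could then choose among them. The next lemma, a version of Stone's argument with additive slack, limits this effect. Balls $B(z,R)$ are closed.

**Lemma B.8** *Let $\nu$ be a probability measure on a Euclidean space. Let $q\in(0,1)$ and $R_0(z)=\inf\{R:\nu(B(z,R))\ge q\}$. Suppose that $\theta,\Delta>0$ and that $\nu(B(z,\theta\Delta))\le C_1q$ for all $z\in A$. Then*
$$\int_A\nu\big(B(z,R_0(z)+\Delta)\big)\,\nu(dz)\le Cq,$$
*where $C$ depends only on $\theta$, $C_1$ and the dimension.*

*Proof.* By Fubini's theorem it suffices to bound, for each $o$, the mass of
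$$\Sigma=\{z\in A:\|z-o\|\le R_0(z)+\Delta\}.$$
Cover $B(o,2\Delta)$ by $C$ sets of diameter at most $\theta\Delta$. Each one that meets $A$ has mass at most $C_1q$.

Now take the points of $\Sigma\setminus B(o,2\Delta)$ in one cone. If $z,\tilde z$ are two of them and $\|\tilde z-o\|\le\|z-o\|$, then (5) gives
$$\|z-\tilde z\|<\|z-o\|-\Delta\le R_0(z).$$
The open ball of radius $R_0(z)$ around $z$ has mass at most $q$. Letting $\|z-o\|$ increase to its supremum shows that the cone contributes at most $q$. $\square$

### B.4 Proof of Theorem 2.1

By Lemma B.3, it suffices to treat an arbitrary deterministic $w\asymp a$. With $g=f$,
$$\ell(w,K)=\mathbb E\Big(f(x)-\frac1K\sum_{i\le K}f(x_{(i)})\Big)^2+\frac{\eta^2}K.\tag{8}$$
So $K\to\infty$ is necessary, and we assume it from now on.

*Sufficiency.* Fix $\delta>0$. By (3), Lemma B.6 applies to each hidden $j$ with $E_N=\{\omega_j(u)>\delta\}$. Move from $x_{(i)}$ to $x$ by changing the visible coordinates first, and then the hidden ones one at a time. Uniform continuity gives $\max_i|f(x_{(i)})-f(x)|\le p\delta+o_P(1)$. Since $f$ is bounded and $\delta$ is arbitrary, (8) tends to zero.

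*Necessity.* Suppose that the sum in (3) does not tend to zero.

**Step 1: isolating the unresolved features.** Assumption E gives $n_j(u,v)\asymp n_j(u,0)$ uniformly. Along a subsequence, there are thus a hidden $j$ and sets $U_N$ with $\mathbb P(u\in U_N)\ge c$, on which $\omega_j(u)\ge c$ and $n_j(u,0)\le CK$.

Start with $I=\{j\}$. Suppose that some hidden $i\notin I$ and some $T$ satisfy
$$\limsup_N\mathbb P\big(u\in U_N,\ n_i(u,0)\le TK\big)>0.$$
Then add $i$ to $I$, shrink $U_N$ to this event, and pass to a subsequence on which its probability is bounded below. When the process stops, $n_i\le CK$ on $\{u\in U_N\}$ for all $i\in I$. Lemma B.6 applies on that set to every $i\notin I$.

Write $x=(z,t)$ with $t=x_I$, and let $\nu$ be the law of $z$. Given $z$, the density of $t$ lies between positive constants. Let $\operatorname{osc}(z)=\max_tf(z,t)-\min_tf(z,t)$. By uniform continuity and E, there is $c_0>0$ such that
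$$A_N=\{z:\ u\in U_N,\ \operatorname{osc}(z)\ge c_0\}\quad\text{has}\quad\nu(A_N)\ge c.$$

**Step 2: controlling near-ties.** Let $\alpha=w_k=\max_{i\in I}w_i$, $q=K/N$ and $\Delta=2\sqrt p\,\alpha$. Distances are now measured in $\|\cdot\|_w$, so the $t$-cube has diameter at most $\Delta$.

For a small constant $\theta$, the $z$-part of the box defining $n_k$ contains $B(z,\theta\Delta)$. Its $t$-part has half-widths $a_k/a_i\ge c$. Hence $\nu(B(z,\theta\Delta))\le Cq$ on $A_N$. Lemma B.8 and Markov's inequality give $A_N^*\subset A_N$ with $\nu(A_N^*)\ge c$, on which
$$\nu\big(B(z,R_0(z)+\Delta)\big)\le Cq.\tag{9}$$

**Step 3: the neighbors are spread out in $t$.** Fix $x=(z,t)$ with $z\in A_N^*$. Spheres are $\mu$-null by E, so there is a ball $G$ around $x$ of mass exactly $q/2$. Its radius $R$ is at most $R_0(z)+\Delta$.

For $\kappa>0$, call $\tilde z$ *deep* if $\|\tilde z-z\|_w^2\le R^2-\kappa^2\alpha^2$. Over a deep $\tilde z$, the ball $G$ contains every $\tilde t$ with $\|\tilde t-t\|_2\le\kappa$. Over any other $\tilde z$, it contains only points with $|\tilde t_k-t_k|\le\kappa$. By (9),
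$$q/2\le\nu(\text{deep})+C\kappa q.$$
Fix $\kappa$ so that $\nu(\text{deep})\ge q/4$. Put $F_z(t)=\max f(z,\cdot)-f(z,t)\ge0$. With all integrals restricted to the cube, Lemma B.7 gives a constant $c_1>0$ such that
$$\mathbb E\Big[\frac1K\sum_iF_z(t_{(i)})\,\Big|\,x\Big]\ge c_1\int_{\|\tilde t-t\|_2\le\kappa}F_z(\tilde t)\,d\tilde t.\tag{10}$$

**Step 4: bias near a maximum.** We have
$$f(x)-\frac1K\sum_if(x_{(i)})=\frac1K\sum_iF_z(t_{(i)})-F_z(t)+\frac1K\sum_i\big[f(z,t_{(i)})-f(z_{(i)},t_{(i)})\big].$$
By Step 1, the last term tends to zero in $L^1$ on $\{u\in U_N\}$. Thus (8) and (10) give
$$\sqrt{\ell(w,K)}\ge c\int_{A_N^*}\Lambda\,d\nu-o(1),\qquad\Lambda(z)=\int\Big(c_1\int_{\|\tilde t-t\|_2\le\kappa}F_z(\tilde t)\,d\tilde t-F_z(t)\Big)_+dt.$$

If $\operatorname{osc}(z)>0$, the zero set of $F_z$ is a nonempty proper closed subset of the connected $t$-cube. It therefore has a relative boundary point. The integrand of $\Lambda$ is continuous and is positive at that point, so $\Lambda(z)>0$.

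The function $\Lambda$ is continuous and does not depend on $N$. It is therefore bounded away from zero on the compact set $\{\operatorname{osc}\ge c_0\}$. Hence $\ell(w,K)\not\to0$. $\square$

### B.5 Proofs of Corollaries 2.2 and 2.3

We always have $a_j/a_i\ge cN^{-1/2}$, and the ratio is $1$ for $i=j$. Lemma B.5 gives $\mu\{n_j\le TK\}\le CTKN^{(p-3)/2}$. This proves sufficiency in Corollary 2.2.

For necessity, take $x$ uniform, $f(x)=x_1+\dots+x_{p-1}+x_p^2-1/3$, and $\phi(1/3)>0$. By Lemma B.4, only feature $p$ is hidden, and $a_p=N^{-1/2}$. So $n_p\asymp N^{(3-p)/2}$ and $\omega_p=1$. Theorem 2.1 now applies.

In Corollary 2.3, (7) shows that every hidden $j$ has $a_j\asymp\alpha_N$. Here $\alpha_N=N^{-1/2}$ in part 1 and $\alpha_N=r_N+N^{-1/2}$ in part 2. For OLS this is immediate from (2). Hence $n_j\asymp N\alpha_N^s$ uniformly. Some hidden $j$ has $\mathbb E\omega_j(u)>0$, so (3) is equivalent to $1\ll K\ll N\alpha_N^s$. $\square$

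### B.6 Proof of Theorem 2.4

The floored weights satisfy (6) with $a_j+r_N$ in place of $a_j$. The sufficiency proof of Theorem 2.1 applies unchanged with these scales. In a coupled model, (7) gives $a_j\ge cr_N$ without a floor. In both cases, the box $B_j$ defining $n_j$ has all half-widths at least $cr_N$.

Let $d$ be the Euclidean distance from an independent pair $(x,y)$ to the nearest training pair. As a function of $(x,y)$, it is 1-Lipschitz and vanishes on the sample. Its mean given the sample is therefore at most $W_1(\hat{\mathbb P}_N,\mathbb P)$. Hence $d=O_P(r_N)$.

Put $Q=[-r_N,r_N]^p$. A union bound gives
$$\mathbb P(d\le\lambda r_N\mid x)\le N\mu(x+\lambda Q)\cdot2\lambda r_N\|\phi\|_\infty.$$
Consequently,
$$\mathbb P\big(Nr_N\mu(x+\lambda Q)\le\lambda^{-2}\big)\le\mathbb P(d>\lambda r_N)+2\|\phi\|_\infty/\lambda.$$
The right side is eventually as small as we wish once $\lambda$ is large. For fixed $\lambda$, Lemma B.5 gives $\mu(x+\lambda Q)/\mu(x+B_j)=O_P(1)$. It follows that $1/n_j(x)=O_P(r_N)$. Since $Kr_N\to0$, condition (3) holds. $\square$

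### B.7 Proof of Theorem 2.5

The constraints imply $N^{-1/3}\le\delta\le N^{-1/(p+2)}$. Thus $\delta\to0$, and the error in Lemma B.1 is $o(\delta)$, uniformly. We take $e=1$.

*Lower bound.* For $\lambda>0$ let $\psi_\lambda(t)=(\operatorname{dist}(t,\lambda\mathbb Z)-\lambda/4)_+$. This function is even, 1-Lipschitz and $\lambda$-periodic. It vanishes on half of each period and has mean $\lambda/16$.

Let $g_0$ be the odd function with $g_0(t)=\min\{t,\frac12-\psi_\delta(t)\}$ for $t\ge0$. Then $g_0\le\frac12-\psi_\delta$ everywhere, and $g_0(t)\ge t/4$ on $[0,1]$. With independent random signs $\sigma,\tilde\sigma$, define two laws:
$$\mathbb P_1:\quad y=\sum_{j\le s}g_0(x_j)-\sum_{j>s}\psi_\rho(x_j)+\sigma,$$
$$\mathbb P_0:\quad y=\sum_{j\le s}g_0(x_j)-\tilde\sigma\sum_{j>s}\psi_\rho(x_j)+\sigma.$$
Then $\mathbb P_1\in\mathcal P$ and $\mathbb P_0\in\mathcal P_0$.

Multiplying a pair from $\mathbb P_1$ by an independent random sign produces a pair from $\mathbb P_0$. A symmetric rule therefore has the same output distribution under both laws. Let $\ell_0,\ell_1$ be the two errors for deterministic $(w,K)$. By Lemma B.1, it suffices to show that every $(w,K)$ satisfies
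$$\ell_0(w,K)/\delta+\ell_1(w,K)/\rho\ge c.\tag{11}$$

If $K\le8^p\delta^{-2}$, then symmetry of the signs and Khintchine's inequality give $\ell_0\ge\mathbb E|K^{-1}\sum_{i\le K}\sigma_{(i)}|\ge c\delta$.

Otherwise, put $\lambda_j=\delta$ for $j\le s$ and $\lambda_j=\rho$ for $j>s$. The set
$$E=\{x:\ x_j\ge\tfrac12\text{ for }j\le s,\ \ \psi_{\lambda_j}(x_j)=0\text{ for all }j\}$$
has mass at least $c$. For $x\in E$, let $G$ be the ball of Lemma B.7 intersected with the cube. If $w=0$, take $G$ to be the whole cube; the neighbors are then uniform, so the inequality of that lemma still holds.

The set $G$ is convex and has volume at least $K/N>8^p\prod_j\lambda_j$. Its projection on some axis $j$ therefore has length $l\ge8\lambda_j$. Under the uniform law on $G$, the $(p-1)$-th root of the density of coordinate $j$ is concave, by Brunn's theorem. This density is thus at least $4^{1-p}/l$ on the middle half of the projection. It follows that $\psi_{\lambda_j}(\tilde x_j)$ has average at least $c\lambda_j$ over $G$.

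If $j\le s$, the regression function of $\mathbb P_0$ satisfies $f(x)-f(\tilde x)\ge\psi_\delta(\tilde x_j)$ for all $\tilde x$. If $j>s$, that of $\mathbb P_1$ satisfies $f(x)-f(\tilde x)\ge\psi_\rho(\tilde x_j)$. By Lemma B.7, the absolute bias at $x$ is at least $c\delta$ under $\mathbb P_0$ or at least $c\rho$ under $\mathbb P_1$. Integrating over $E$ proves (11).

*Upper bound.* Apply Hoeffding's inequality to the empirical moments of $xx'$ and $xy$. With probability $1-O(1/N)$, OLS satisfies
$$\|\hat\beta-3\mathbb E[xy]\|_\infty\le C\sqrt{\log N/N}\le\min\{\tau,1/8\}.$$
On this event, $w_j\in[1/8,C]$ for $j\le s$ and $w_j\in[\tau,2\tau]$ for $j>s$.

Fix such a $w$ and any $x$. Consider the box around $x$ with half-widths $2^{p+2}\delta$ for $j\le s$ and $\rho$ for $j>s$. It has mass at least $2K/N$ and weighted radius at most $C\delta$. With probability at least $1-2/K$, all neighbors therefore lie within $C\delta$ of $x$ in the first $s$ coordinates and within $C\rho$ in the others. The noise contributes $O(K^{-1/2})=O(\delta)$. So $\ell\le C\delta$ on $\mathcal P_0$ and $\ell\le C\rho$ on $\mathcal P$. Lemma B.1 completes the proof. $\square$

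### B.8 Proofs of Theorem 3.1 and Corollary 3.2

*Part 1.* We have $h_2(t)-h_2(-t)=t|h_1(t)|/2$. By Lemma B.4, all features are visible in group 2, so $\hat y_2$ is consistent. In group 1, $a\asymp(1,1,N^{-1/2})$. We show that $\hat y_1(x)\to b(x_1+x_2)$ in $L^2$. By Lemmas B.3 and B.6, it suffices to show that $K^{-1}\sum_ih_1(x_{(i)3})\to0$ in probability for every deterministic $w\asymp a$.

Fix $x$ with $u=(x_1,x_2)$ in the interior of the square, and let $d(\tilde x)=\|\tilde u-u\|_w$. Choose $R$ with $\mu\{d\le R\}=K/N$. Then $R\asymp\sqrt{K/N}$, so $R\to0$ and $w_3=o(R)$.

Fix $0<\theta<\tilde\theta<1$. For large $N$, the set $\{d\le\tilde\theta R\}$ has mass $\tilde\theta^2K/N$. It contains fewer than $K$ training points with probability tending to one. Every point with $d\le\theta R$ has full distance at most $\theta R+2w_3\le\tilde\theta R$, and is then a neighbor.

There are $(\theta^2+o_P(1))K$ such points. Their third coordinates are i.i.d. uniform, and $\mathbb Eh_1(x_3)=0$. Hence $|K^{-1}\sum_ih_1(x_{(i)3})|\le1-\theta^2+o_P(1)$. Letting $\theta\to1$ proves the claim.

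The predicted contrast $\hat y_2-\hat y_1$ therefore converges to $h_2(x_3)$. Now $h_2=\chi h_1$ with $\chi\in[1/4,3/4]$, while the true contrast is $f_2-f_1=-(1-\chi)h_1$. The two contrasts have opposite signs almost everywhere, which gives the stated limit.

*Part 2.* Set $b=0$. In group 1, Lemma B.4 gives $\beta_N=0$, so all $a_j$ are equal and $n_j\ge N/8$. In group 2, feature 3 is visible and the hidden features have $\omega_j=0$. Both predictors are consistent by Theorem 2.1. Choose $N_0$ at which the deterministic policy errs with probability less than $\delta/2$.

Translation is continuous in $L^1$, so the law of a sample of size $N_0$ is continuous in $b$ in total variation. The better action does not depend on $b$. Any sufficiently small $b>0$ therefore works. $\square$

*Corollary 3.2.* The softmax probabilities $\pi_m$ minimize $\sum_m\pi_m\hat y_m+\xi^{-1}\sum_m\pi_m\log\pi_m$ over the simplex. Hence
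$$\sum_m\pi_mf_m-\min_mf_m\le\frac{\log M}\xi+2\max_m|\hat y_m-f_m|.$$
By absolute continuity, the last term tends to zero in probability under the target law. The left side is bounded, so the result follows on taking expectations. $\square$
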